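# The Exact Speed-up of Streaming Federated Learning with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming federated learning (FL), $M$ clients observe Markov chains with mixing time $\tau$, and each refills a cache of $K$ samples in each of $T$ communication rounds. We determine, up to universal constants, which pairs $(K,T)$ allow an $\epsilon$-stationary point to be found. The sample losses are non-convex and $L$-smooth, the gradient noise is at most $\sigma$, and the initial gap is at most $\Delta$. With $J=L\Delta/\epsilon^2$, $s=\sigma/\epsilon$ and $\epsilon$ small, the necessary and sufficient condition is
$$T\gtrsim J\qquad\text{and}\qquad KT\gtrsim \tau J\Big(\frac sM+\min\Big\{M^{-1/3},\sqrt{s/M}\Big\}\Big).$$
Linear speed-up therefore ends by $M=s^{3/2}$ clients. It is followed by a cube-root regime and then a square-root regime. The lower bound holds for all randomized algorithms, with any finite amount of local computation, even on stationary streams. The upper bound is attained by a variance-reduced method that treats recently used clients differently from the others. If only the global objective is smooth, the speed-up stops altogether at $M=s^2$.

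## 1 Introduction

Sensors and wearable devices record slowly varying processes and can store only their latest measurements. A single device must wait about one mixing time for each new independent sample. One reason to federate such devices is the hope that their number compensates for this wait.

Huynh, Egan, Neglia and Gorce [1] formalized this setting for non-convex objectives. They showed that Minibatch SGD needs $T=O(J)$ rounds with $K=O(C_\infty s^2/(\nu_{ps}M))$ samples per round. Here $\nu_{ps}$ is the pseudo spectral gap of the joint chain of all clients, and $C_\infty$ bounds its transition density relative to the stationary law. They left tight lower bounds and variance reduction open.

The dependence on $M$ also remains unresolved by their bound. The constant $C_\infty$ is the product of the clients' individual constants, so it grows exponentially in $M$ for any fixed chain with dependent samples. This leaves the central question: *how much of the mixing time can additional clients remove?*

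Two answers suggest themselves. With independent data, $O(J+Js/M)$ samples per client suffice [2, 3], so keeping one sample in $\tau$ gives $O(\tau J+\tau Js/M)$. On the other hand, the system produces $M/\tau$ nearly independent samples per time step, which suggests $J+\tau Js/M$. Neither is correct. Our contributions are the following.

(i) *An exact law.* The optimal number of samples per client is of order $J$ plus the entry below, and it is attained with the optimal number of rounds.

| $M\le s^{3/2}$ | $s^{3/2}\le M\le s^3$ | $M\ge s^3$ |
|---|---|---|
| $\tau Js/M$ | $\tau J/M^{1/3}$ | $\tau J\sqrt{s/M}$ |

(ii) *Overfitting that no algorithm avoids.* We construct smooth losses on which any progress leaves, in the model, a record of the clients and states that produced it. The next descent direction is then unavailable until those clients' chains have moved.

(iii) *An optimal algorithm.* A recursive gradient estimator samples only rested clients and follows the already used clients separately. It takes many steps per mixing time, and needs neither $C_\infty$ nor a heterogeneity bound.

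## 2 Related Works

For a single Markovian stream, non-convex rates of order $\tau\epsilon^{-4}$, up to logarithms, appear in [4, 5, 6]. Variance reduction improves the exponent to $\epsilon^{-3}$; see Peng [7] and the upper and lower bounds accompanying MaC-SPIDER reviewed there. These results do not concern collaboration.

In federated stochastic approximation, linear speed-up of the leading variance term is known for contractive or linear operators [8, 9, 10]. Those analyses give upper bounds and do not settle whether the remaining dependence on $\tau$ is necessary. Kavian et al. [11] study generalization for streaming FL. The closest work to ours is [1], whose model and problem classes we adopt.

For independent samples, the non-convex lower bounds are due to Carmon et al. [12], Arjevani et al. [13] and, with intermittent communication, Patel et al. [2]. Peng, Tang and Jia [14] recently settled finite sums with individually smooth components. Our term $\tau Js/M$ is the Markovian counterpart of these bounds. The other two regimes come from a different mechanism.

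Our proofs borrow chain constructions, random rotations and the treatment of unbounded queries from [12, 13, 15]. The idea that a useful answer reveals the data behind it comes from lower bounds in adaptive data analysis [16, 17]. Iterates that encode the sample are used against gradient descent in [18]. Here the encoding must work against every algorithm and keep every sample loss smooth. Our algorithm builds on SARAH and SPIDER [19, 20], and on thinning dependent data as in [9].

## 3 Problem Setup

We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. The constants $c,C$, and those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are universal.

### 3.1 Streaming Federated Learning

The objective is
$$F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad F_m(w)=\mathbb E_{x\sim\pi_m}f_m(w;x),$$
with $\nabla F_m=\mathbb E_{\pi_m}\nabla f_m$ and $F(0)-\inf F\le\Delta$. The dimension is unrestricted.

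As in [1], in round $t=0,\dots,T-1$ the cache of client $m$ holds $x^m_{Kt},\dots,x^m_{Kt+K-1}$. During the round, each client makes adaptive oracle calls. A call returns $f_m(w;x)$ and $\nabla f_m(w;x)$ for a chosen point $w$ and a chosen sample $x$ in the current cache. The bound on the number of calls may be any finite number that does not depend on the dimension.

After each round the clients may exchange everything they know. They may share randomness and remember all past replies. The output $\hat w$ is any measurable function of this information. The goal is $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$.

We use the notation
$$J=\frac{L\Delta}{\epsilon^2},\qquad s=\frac\sigma\epsilon,\qquad q^*=M^{1/3}\vee\sqrt{M/s},\qquad \Lambda=\frac sM+\frac1{q^*}.$$

### 3.2 Markovian Data Streams

**Assumption 3.1.** The streams are independent time-homogeneous Markov chains with arbitrary initial laws. Their kernels $P_m$ and stationary laws $\pi_m$ satisfy
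$$\sup_x\|P_m^\tau(x,\cdot)-\pi_m\|_{\rm TV}\le \frac1{s+M}.$$

If $\tau_{\max}$ is the largest mixing time in the convention of [1], this holds with $\tau=\lceil\log_4(s+M)\rceil\tau_{\max}$. Our hard chains are exactly mixed after $\tau$ steps. So our bounds also match in terms of $\tau_{\max}$, up to this logarithm.

## 4 Complexity Analysis

### 4.1 Assumptions

**Assumption 4.1.** $\nabla F$ is $L$-Lipschitz.

**Assumption 4.2.** $\nabla f_m(\cdot\,;x)$ is $L$-Lipschitz for all $m$ and $x$.

**Assumption 4.3.** $\|\nabla f_m(w;x)-\nabla F_m(w)\|\le\sigma$ for all $m$, $w$ and $x$.

Following [1], the class $\mathcal F_1$ consists of the problems satisfying Assumptions 3.1, 4.1 and 4.3. The class $\mathcal F_2\subset\mathcal F_1$ also requires Assumption 4.2.

Throughout, $M\ge2$, $s\ge C$ and $J\ge C(s\vee q^*)$ for a large enough universal $C$. The last two conditions hold for all sufficiently small $\epsilon$.

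### 4.2 SPIDER with Hand-over

A *survey of size $k$* of vector-valued functions $h_m$ occupies $\lceil (k+1)\tau/K\rceil$ rounds. Counting from zero within these rounds, every client reads its samples at positions $\tau,2\tau,\dots,k\tau$. The survey returns the average of the $Mk$ values $h_m(x)$. We write
$$d_m(w,w';x)=\nabla f_m(w;x)-\nabla f_m(w';x).$$

**Algorithm 1.** The inputs are a step size $\gamma$, a number $\bar s\ge1$ and a number of cycles. Set $q=\lfloor M^{1/3}\vee\sqrt{M/\bar s}\rfloor$ and $p=\lceil\bar s/q\rceil$. Start at $0$. Each cycle has $p$ epochs. An epoch starting at $w_0$ runs as follows.

1. In the first epoch of a cycle, let $g_0$ be a survey of $\nabla f_m(w_0;\cdot)$ of size $\lceil\bar s^2/M\rceil$. Otherwise, let $g_0$ be $g_0^-$ plus a survey of $d_m(w_0,w_0^-;\cdot)$ of size $\lceil pq^2/M\rceil$, where $w_0^-,g_0^-$ belong to the previous epoch.
2. Set $w_1=w_0-\gamma g_0$ and $\mathcal U_1=[M]$.
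3. For $k=1,\dots,q-1$, use one round. Draw $\mathcal S_k\subseteq\mathcal U_k$ uniformly among the subsets of size $q$. With $x_m$ the first sample in the cache of client $m$, compute
$$D_k=\frac{|\mathcal U_k|}{Mq}\sum_{m\in\mathcal S_k}d_m(w_k,w_{k-1};x_m),\qquad H_k=\frac1M\sum_{j<k}\sum_{m\in\mathcal S_j}d_m(w_k,w_j;x_m).$$
Set $g_k=g_0+\sum_{j\le k}D_j+H_k$, $\;w_{k+1}=w_k-\gamma g_k$ and $\mathcal U_{k+1}=\mathcal U_k\setminus\mathcal S_k$.
4. Start the next epoch at $w_q$.

The output is uniform among the points from which a step was taken.

Once a client has been used, its next samples may be correlated with the iterates. It is therefore handed over from the recursive terms $D_j$ to $H_k$. The term $H_k$ is recomputed at every step, so its errors do not accumulate.

**Theorem 4.4.** *If $T\ge CJ$ and $KT\ge C\tau J\Lambda$, then Algorithm 1, with suitable parameters, achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ on every problem in $\mathcal F_2$.*

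The proof is in Appendix C.

### 4.3 A Matching Lower Bound

**Theorem 4.5.** *Suppose that $T\le cJ$ or $KT\le c\tau J\Lambda$. Then for every algorithm there is a problem in $\mathcal F_2$ on which*
$$\mathbb P\big(\|\nabla F(\hat w)\|\ge2\epsilon\big)\ge\tfrac12 .$$
*Its chains are finite, irreducible and stationary, and satisfy $P_m^\tau(x,\cdot)=\pi_m$. Its local objectives satisfy $\|\nabla F_m-\nabla F\|\le C\epsilon q^*$ everywhere.*

The proof, in Appendix D, concatenates stages that can only be completed in order. In a stage, the clients form groups of size $r$. Progress requires gradients from a constant fraction of the groups, and each gradient carries a faint mark of its client's current state. A part of the loss common to all clients amplifies these marks. The direction that completes the stage is held only by the marked clients, and only in states that cannot occur within time $\tau/3$ of the marked ones.

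Only about one client in $r$ need be marked, so a marked client must supply $r$ times the average gradient. Bounded noise allows $r\lesssim s$. Smoothness makes the stage as long as $\sqrt{M/r}\vee r$ gradient steps. The choice $r\asymp s\wedge M^{1/3}$ forces a wait of order $\tau$ once every $q^*$ steps.

**Corollary 4.6.** *On $\mathcal F_2$, the minimax number of samples per client is $\Theta(J+\tau J\Lambda)$ and the minimax number of rounds is $\Theta(J)$. Both are attained together.*

### 4.4 Without Sample-wise Smoothness

**Theorem 4.7.** *On $\mathcal F_1$, the goal can be met if $T\ge CJ$ and $KT\ge C\tau J(1+s^2/M)$. No algorithm meets it on all of $\mathcal F_1$ if $T\le cJ$ or $KT\le c\tau J(1+s^2/M)$.*

The upper bound is Minibatch SGD on thinned data. The point of the theorem is that no number of clients reduces the term $\tau J$. The two parts are proved in Appendices C and D.

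### 4.5 Discussion

**Impact of Markovian Data:** For $\tau=1$, Corollary 4.6 gives the i.i.d. rate $J+Js/M$. The new regimes appear when $\tau\gg q^*$. Our chains have $1/\nu_{ps}\le\tau$, so $C_\infty$ in [1] cannot be replaced by a universal constant. That replacement would give $KT=O(J+\tau Js^2/M)$, contradicting Theorem 4.5 when $M\gg s^3$ and $\tau\gg q^*$.

**Impact of Heterogeneity:** The hard problems satisfy $\frac1M\sum_m\|\nabla F_m\|^2\le\theta^2+\|\nabla F\|^2$ with $\theta=C\epsilon q^*$. The same law therefore holds on the bounded-dissimilarity class $\mathcal F_3$ of [1] whenever $\theta\ge C\epsilon q^*$. In the cube-root regime, this heterogeneity is at most of the order of the noise $\sigma$.

**Impact of Number of Clients $M$:** Take $M=s^3$ and $\tau=s^2$. Thinning needs order $Js^2$ samples per client, and ideal linear speed-up would need order $J$. The true order is $Js$.

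## 5 Conclusion

We have determined the sample and communication complexity of non-convex streaming FL with Markovian data. With smooth sample losses, a federation can take many steps within one mixing time. The number of such steps is limited, for every algorithm, by the dependence of the model on the clients' current states.

# Appendix

## A Preliminaries

A $C^1$ map $g$ between Euclidean spaces is *$(a,b)$-regular* if $\|Dg\|=O(a)$ and $Dg$ is $O(b)$-Lipschitz. When $Dg$ is locally Lipschitz, it suffices to bound the first derivative, and almost everywhere the second, along every unit-speed line.

The *averaged norm* on a product of $n$ spaces is $(\frac1n\sum_i\|\xi_i\|^2)^{1/2}$. If a real function $g$ is $(a,b)$-regular, then so is $\frac1n\sum_i g(\xi_i)$ in the averaged norm.

Let $P_V$ be the orthogonal projection on a subspace $V$. A map $g$ is *$V$-flat* if $g(z)=g(P_Vz)$ for all $z$ within some fixed positive distance of $V$. Near $V$, the gradient of a $V$-flat function lies in $V$.

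We fix the following smooth functions on $\mathbb R$.

- $\chi$ is even, takes values in $[0,1]$, vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. We put $\chi_+(v)=\chi(v\vee0)$.
- $\beta$ is odd, $0\le\beta'\le1$, $\beta(v)=v$ on $[-2,2]$, and $\beta'=0$ outside $[-3,3]$. We put $\beta_\eta(v)=\eta\beta(v/\eta)$.
- $\phi=\beta-\beta_{1/4}$. It is bounded and nondecreasing, vanishes on $[-\frac12,\frac12]$, and has $\phi'(v)=1$ for $1\le|v|\le2$.

## B Markov Chain Preliminaries

Put $h=\lceil\tau/3\rceil$. In all lower bounds, the clients run independent stationary copies of the following chain.

**Lemma B.1.** *For every $n\ge1$ there is a finite irreducible chain with $P^\tau(x,\cdot)=\pi$, a function $y$ with values in $\{0,1\}$, and nonnegative functions $\rho_0,\rho_1,\psi_1,\dots,\psi_n$ of $\pi$-mean one, such that:*

*(a) $y$ is uniform under $\pi$, $\rho_0,\rho_1=O(1)$, and $\rho_{y(x_t)}(x_{t'})=0$ whenever $|t-t'|<h$;*

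*(b) $\psi_i=O(n)$, and during any $h$ consecutive steps at most one of the functions $\psi_i$ takes a nonzero value.*

*Proof.* Draw independent symbols, equal to $0$ with probability $2^{-1/h}$ and otherwise uniform on $[n]$. The state is the string of the last $3h-2\le\tau$ symbols, so $P^\tau(x,\cdot)=\pi$. A state contains $2h-1$ windows of $h$ consecutive symbols. If $|t-t'|<h$, the middle window of $x_t$ is a window of $x_{t'}$.

(a) Give a window color $0$ if all its symbols are zero, and color $1$ otherwise. Let $y(x)$ be the color of the middle window. Let $\rho_y$ be the indicator that no window has color $y$, divided by the probability of this event.

For $y=1$ that probability is at least $1/8$. For $y=0$, cut the state into blocks of length $\lceil h/2\rceil$. There are at most six complete blocks, and every window contains one. So the probability is at least $(1-2^{-1/2})^6$.

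(b) Let $\psi_i$ be the normalized indicator that the state has exactly one nonzero symbol, which equals $i$ and lies in the middle window. This event has probability at least $h(1-2^{-1/h})/(8n)\ge1/(16n)$. If it occurs at time $t$, the symbol $i$ appears in every $x_{t'}$ with $|t-t'|<h$, which excludes all other indices. ∎

## C Convergence Analysis

Take $\bar s=C_1s$, with $C_1\ge1$ fixed below. The function $t\mapsto2\sup_x\|P_m^t(x,\cdot)-\pi_m\|_{\rm TV}$ is nonincreasing and submultiplicative [1, Appendix B]. After multiplying $\tau$ by a constant, we may assume that the distance in Assumption 3.1 is at most $\alpha=1/(\bar s+M)$.

The times at which Algorithm 1 reads samples do not depend on the data. Each sample used in a survey or in a term $D_k$ comes at least $\tau$ steps after the previous read of that client, or after the start. Condition on the sets drawn so far and on the samples already read. By independence of the streams and the Markov property, such a sample has a law within $\alpha$ of $\pi_m$.

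In particular, suppose $\|h_m-\mathbb E_{\pi_m}h_m\|\le b$. Then the error of a survey of size $k$ is the sum of a term of norm at most $2\alpha b$ and a martingale with conditional second moment at most $b^2/(Mk)$.

**Lemma C.1.** *On $\mathcal F_2$, let $\Sigma$ be the sum of $\mathbb E\|w_{k+1}-w_k\|^2$ over the $pq$ steps of a cycle. Summing over the same steps,*
$$\sum\mathbb E\|g_k-\nabla F(w_k)\|^2=O\big(L^2\Sigma+pq\,\sigma^2/\bar s^2\big),$$
*with a constant that does not depend on $C_1$.*

*Proof. Start of an epoch.* The first survey has mean squared error $O(\sigma^2/\bar s^2)$. A later survey has $b=2L\|w_0-w_0^-\|$, where $w_0-w_0^-$ is a sum of $q$ steps. The martingale parts of the later surveys thus have total second moment at most $4L^2q\Sigma/(pq^2)$.

Their remaining parts add up to a vector with second moment $O(\alpha^2L^2(p-1)q\,\Sigma)$. If $p\ge2$, then $(p-1)q\le\bar s$ and $pq\le2\bar s$, so $\alpha^2(p-1)q\le2/(pq)$. Hence in every epoch
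$$\mathbb E\|g_0-\nabla F(w_0)\|^2=O\big(\sigma^2/\bar s^2+L^2\Sigma/(pq)\big).\tag{1}$$

*Within an epoch.* Let $l_j=\|w_j-w_{j-1}\|$ and $\Sigma'=\sum_{j\le q}\mathbb El_j^2$. Telescoping separately for each client gives
$$\nabla F(w_k)-\nabla F(w_0)=\sum_{j\le k}\bar D_j+\bar H_k,$$
where
$$\bar D_j=\frac1M\sum_{m\in\mathcal U_j}\big(\nabla F_m(w_j)-\nabla F_m(w_{j-1})\big),\qquad \bar H_k=\frac1M\sum_{j<k}\sum_{m\in\mathcal S_j}\big(\nabla F_m(w_k)-\nabla F_m(w_j)\big).$$

Given the past, the vectors $d_m(w_j,w_{j-1};x_m)$ with $m\in\mathcal U_j$ are independent of each other and of $\mathcal S_j$, and have norm at most $Ll_j$. So the conditional mean of $D_j$ is within $2\alpha Ll_j$ of $\bar D_j$. Its conditional variance is at most $2L^2l_j^2/q$: the samples contribute at most $L^2l_j^2/q$, and so does the choice of $\mathcal S_j$. Since $\alpha q\le1$,
$$\mathbb E\Big\|\sum_{j\le k}(D_j-\bar D_j)\Big\|^2=O(L^2\Sigma'/q).\tag{2}$$

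Finally, $H_k$ involves at most $q^2$ clients. Whatever their samples are,
$$\|H_k-\bar H_k\|\le\frac{2q^2}M\Big(\sigma\wedge L\sum_{j\le k}l_j\Big).$$
By the definition of $q$, either $q^2/M\le1/\bar s$ or $q^2/M\le1/q$. Therefore
$$\mathbb E\|H_k-\bar H_k\|^2\le4\sigma^2/\bar s^2+4L^2\Sigma'/q.\tag{3}$$
Summing (1)–(3) over the cycle proves the lemma. ∎

**Proof of Theorem 4.4.** Smoothness of $F$ gives
$$F(w_{k+1})\le F(w_k)-\frac\gamma2\|\nabla F(w_k)\|^2+\frac\gamma2\|g_k-\nabla F(w_k)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|w_{k+1}-w_k\|^2 .$$
Sum over $N$ steps forming complete cycles. For $\gamma=c/L$, the last term absorbs the term $L^2\Sigma$ of Lemma C.1. Thus
$$\mathbb E\|\nabla F(\hat w)\|^2=O\big(L\Delta/N+\sigma^2/\bar s^2\big).$$
This is at most $\epsilon^2$ for a large enough $C_1$ and some $N=O(J)$. Rounding $N$ up to complete cycles is harmless, because $pq\le\bar s+q=O(J)$.

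The lengths $(k+1)\tau$ of the surveys in one cycle add up to at most
$$\tau\Big(2p+\frac{\bar s^2+(p-1)pq^2}M\Big)\le pq\,\tau\Big(\frac2q+\frac{2\bar s}M\Big)=O(pq\,\tau\Lambda).$$
The algorithm therefore uses $O(J+\tau J\Lambda/K)$ rounds. ∎

**Proof of the upper bound in Theorem 4.7.** Run the algorithm with $p=q=1$. Every step is then a survey of size $\lceil\bar s^2/M\rceil$, whose error bound does not use Assumption 4.2. The same descent argument gives $O(J+\tau J(1+s^2/M)/K)$ rounds. ∎

## D Lower Bounds

### D.1 Stages

A *stage* is a finite-dimensional Euclidean space $H$ together with functions $W_\omega(u,\xi)$ on $\mathbb R\times H$, one for each client–state pair $\omega=(m,x)$. Its mean is $W=\frac1M\sum_m\mathbb E_{x\sim\pi}W_{m,x}$. The stage has *parameters* $(\lambda,\varsigma)$, with $\lambda\ge1$, if the following hold.

**(S1)** On the strip $|u|\le2$, every $W_\omega$ is $(\lambda,\lambda)$-regular, $\|\nabla W\|=O(1)$, and $\|\nabla W_{m,x}-\nabla W_{m,x'}\|=O(\varsigma)$.

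**(S2)** For each $(u,\xi)$ with $|u|\le1$, there is $\xi'\in H$ with $\|\xi'\|\le2$ and $\langle\xi',\xi\rangle\le3$ such that the derivative of $W$ at $(u,\xi)$ along $(1,\xi')$ is at most $-7$.

The stage is *mild* if $W$ is also $(1,1)$-regular on the strip.

A set of pairs is *blocking* if there is a subspace $V\subseteq\{0\}\times H$ such that $W_\omega$ is $V$-flat for every $\omega$ in the set. Starting from zero, gradients from a blocking set never reveal the direction of $u$.

### D.2 From Stages to Hard Problems

The first lemma reduces randomized algorithms to linear combinations of past gradients.

**Lemma D.1.** *Let $U:H\to\mathbb R^d$ be a uniformly random linear isometry. For $k=1,\dots,N$, an observer with side information independent of $U$ chooses $y_k\in\mathbb R^d$ with $\|y_k\|\le R$ and sees $U^\top y_k$. It then chooses $g_k\in H$ and sees $Ug_k$. Let $G_k=\operatorname{span}(g_1,\dots,g_{k-1})$. For every $\eta>0$, uniformly over observers,*
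$$\mathbb P\big(\exists k:\operatorname{dist}(U^\top y_k,G_k)\ge\eta\big)\to0\qquad(d\to\infty).$$

*Proof.* Let $Y_k=UG_k+\operatorname{span}(y_1,\dots,y_{k-1})$. Let $e_k$ be the normalized component of $y_k$ orthogonal to $Y_k$, or zero if there is none. Both are known before step $k$ is answered.

Composing $U$ with an orthogonal map that fixes $Y_k$ pointwise changes no earlier observation. The conditional law of $U$ is therefore invariant under such maps. Since $\dim Y_k\le2N$, the variable $a^2=\sum_k\|U^\top e_k\|^2$ satisfies
$$\mathbb Ea^2\le \frac{N\dim H}{d-2N}.$$

The nonzero $e_k$ are orthonormal, so $\|U^\top e\|\le a\|e\|$ on their span. By induction, $y_k=Ug+e$ with $g\in G_k$ and $e$ in this span. If $a<1$, then
$$R\ge\|(I-UU^\top)y_k\|\ge\sqrt{1-a^2}\,\|e\|.$$
Hence $\|U^\top y_k-g\|\le aR/\sqrt{1-a^2}$, and Markov's inequality finishes the proof. ∎

We say that an algorithm *fails* if $\mathbb P(\|\nabla F(\hat w)\|\ge2\epsilon)\ge1/2$. We order its oracle calls by round, and within a round by client.

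**Proposition D.2.** *There is $c_0>0$, depending only on the constants in the definition of a stage, with the following property. Take a stage with parameters $(\lambda,\varsigma)$, where $\varsigma\le c_0s$. Suppose that the calls of an algorithm can be cut into $P\ge1$ consecutive phases, each of which always uses a blocking set of pairs.*

*(a) If $P\le c_0J/\lambda$, the algorithm fails on a problem in $\mathcal F_2$ with $\|\nabla F_m-\nabla F\|=O(\lambda\epsilon)$.*

*(b) If the stage is mild and $P\le c_0J$, it fails on a problem in $\mathcal F_1$.*

*Proof. Concatenating stages.* Subtract constants so that $W_\omega(0)=0$. Use variables $z=(u_j,\xi_j)_{j\le P+1}$. Define
$$\mathcal C_j=\{u:\ |u_k|\ge2\text{ for }k<j,\ |u_j|\le1\},\qquad\Gamma_j(u)=1-\chi\big(16\operatorname{dist}(u,\mathcal C_j)^2\big).$$
Explicitly, $\operatorname{dist}(u,\mathcal C_j)^2=\sum_{k<j}(2-|u_k|)_+^2+(|u_j|-1)_+^2$.

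The function $\Gamma_j$ equals $1$ near $\mathcal C_j$ and is supported within distance $8^{-1/2}$ of it. It is $(1,1)$-regular, uniformly in $j$. The sets $\mathcal C_j$ are at mutual distance at least $1$, so the supports are disjoint. Put
$$\bar f_\omega(z)=-A\sum_j\phi(u_j)+\sum_j\Gamma_j(u)\,W_\omega(u_j,\xi_j),$$
and let $\bar F$ be its mean.

*Hiding.* Let $\varrho_R(v)=(1-\chi(\|v\|/R))v$. For $R\ge1$ this map is $(1,1)$-regular, has norm at most $2R$, and is the identity on the ball of radius $R$. Take independent uniformly random isometries $U_j:H\to\mathbb R^d$ and $U_j':\mathbb R\to\mathbb R^d$. For $w=(w_j,w_j')_{j\le P+1}$, with each block in $\mathbb R^d$, define
$$\xi_j=U_j^\top\varrho_R(w_j),\qquad u_j=U_j'^\top\varrho_{R'}(w_j'),\qquad f_\omega(w)=\bar f_\omega(z)+\tfrac12\|w\|^2 .$$

We choose the constants $R,A,R'$ in this order.

1. By (S1), $\|\nabla_{\xi_j}\bar F\|=O(1)$. Choose $R$ so large that $\|w_j\|\ge R$ implies $\|\nabla_{w_j}F\|\ge1$.
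2. When all $\|\xi_j\|\le2R$, each partial derivative of $\sum_j\Gamma_jW$ in a variable $u_k$ is bounded by a constant. Let $A$ exceed this constant by $3$.
3. Now $|\partial_{u_k}\bar F|=O(1)$. Choose $R'$ so large that $\|w_j'\|\ge R'$ implies $\|\nabla_{w'_j}F\|\ge1$.

*Regularity.* Near any point, at most one $\Gamma_j$ is nonzero. So on the convex set where all $\|\xi_j\|\le2R$, the gradient $\nabla\bar f_\omega$ is $O(\lambda)$-Lipschitz and each of its blocks has norm $O(\lambda)$. The maps $\varrho$ act on separate blocks. Hence $\nabla f_\omega$ is $O(\lambda)$-Lipschitz. For a mild stage, the same argument shows that $\nabla F$ is $O(1)$-Lipschitz.

The difference $\bar f_\omega-\bar f_{\omega'}$ is locally a single term $\Gamma_j(W_\omega-W_{\omega'})$, and $W_\omega-W_{\omega'}$ vanishes at zero. Thus $\|\nabla f_\omega-\nabla f_{\omega'}\|$ is $O(\varsigma)$ for two states of one client, and $O(\lambda)$ in general. Also, $F(0)=0$ and $F\ge-O(P)$.

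*Large gradients.* We claim that
$$|u_{P+1}|<1\quad\Longrightarrow\quad\|\nabla F(w)\|\ge1.\tag{4}$$
By the choice of $R$ and $R'$, we may assume that every block of $w$ lies inside its ball. Projecting $\nabla F$ on the ranges of the isometries then gives $\|\nabla F(w)\|\ge\|\nabla\bar F(z)+z\|$.

If $1\le|u_k|\le2$ for some $k$, the choice of $A$ gives $\partial_{u_k}\bar F+u_k\le-1$. Otherwise, let $j$ be the first index with $|u_j|<1$, so that $u\in\mathcal C_j$. Take the direction $(1,\xi')$ of (S2) in the $j$-th stage. Since $\phi'\ge0$, its inner product with $\nabla\bar F+z$ is at most $-7+1+3=-3$. Its norm is at most $\sqrt5$, and (4) follows.

*Progress.* There are finitely many blocking sets. Fix a subspace for each, and let $\eta_0<1/2$ be a common flatness radius.

Treat the output as one more call, and apply Lemma D.1 to each block. The side information consists of the data, the algorithm's randomness and the other isometries. The vector $y_k$ is the block of the query after applying $\varrho$, and $g_k$ is the corresponding block of $\nabla\bar f_\omega(z)$. This observer can reconstruct every oracle reply.

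For large $d$, the following therefore holds with probability at least $1/2$. At every call, each block of $z$ is within $\eta_0/2$ of the span of the same block of the earlier gradients $\nabla\bar f_\omega$.

On this event, we show by induction that all gradients obtained before phase $j$ vanish in stages $j,\dots,P+1$. Let $V$ be the subspace for phase $j$. Suppose that, so far, all gradients lie in $V$ in stage $j$ and vanish in later stages. At the next call, $(u_j,\xi_j)$ is within $\eta_0$ of $V$, and $|u_k|<1/2$ for $k\ge j$. Near this point:

- $\phi(u_k)=0$ for $k\ge j$, and $\Gamma_k=0$ for $k>j$;
- $\Gamma_1,\dots,\Gamma_j$ do not depend on $u_j,\dots,u_{P+1}$;
- $\nabla W_\omega(u_j,\xi_j)\in V$.

So the new gradient has the same property, which completes the induction. After $P$ phases, all gradients vanish in stage $P+1$. The output then has $|u_{P+1}|<1$, and (4) applies. By averaging, some fixed choice of isometries gives $\|\nabla F(\hat w)\|\ge1$ with probability at least $1/2$.

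*Scaling.* Let $C_2$ bound the constants in the regularity step. Replace $f_\omega(w)$ by $2\epsilon af_\omega(w/a)$, where $a=2C_2\epsilon\lambda/L$. The losses become $L$-smooth, the noise is at most $2C_2\epsilon\varsigma$, and the gap is at most $4C_2^2\epsilon^2\lambda P/L$. For small $c_0$ this proves (a). For (b), take $a=2C_2\epsilon/L$. ∎

### D.3 The Counting Stage

This stage gives the round bound and the terms proportional to $1/M$.

Let $H=\mathbb R^n$ with the averaged norm. Take weights $\psi_i(\omega)\ge0$ of size $O(n)$ with $\frac1M\sum_m\mathbb E_\pi\psi_i(m,x)=1$. Suppose that for each $\omega$ at most one weight is nonzero, and say that $\omega$ *carries* that coordinate. Define
$$W_\omega(u,\xi)=-\frac{A_0}n\sum_i\psi_i(\omega)\xi_i-7u\,\chi_+\Big(\frac4n\sum_i\chi_+(\xi_i)-1\Big).$$

**Lemma D.3.** *For a suitable constant $A_0$, this is a mild stage with parameters $(\sqrt n,\sqrt n)$. A set of pairs carrying at most $n/2$ coordinates in total is blocking.*

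*Proof.* The first term is linear with gradient $O(\sqrt n)$, and its mean has a gradient of norm $A_0$. The second term is $(1,1)$-regular on the strip. This gives (S1) and mildness.

If at least a quarter of the $\xi_i$ are below $2$, let $\xi'$ be the indicator vector of these coordinates. The derivative along $(1,\xi')$ is at most $-A_0/4+O(1)$. Otherwise take $\xi'=0$, and the derivative is $-7$. This gives (S2).

Let $V$ be spanned by the carried coordinates. The first term is $V$-flat, and the second vanishes near $V$. ∎

### D.4 The Tracing Stage

Fix an integer $r$ with $1\le r\le M^{1/3}$. Put
$$G=\lfloor M/r^3\rfloor,\qquad\delta=G^{-1/2},\qquad\lambda=r/\delta\le\sqrt{M/r}.$$
Arrange $Gr^3$ of the clients in $G$ *teams*, each made of $r^2$ *groups* of $r$ clients. Each of these clients $m$ owns two *labels*, $(m,0)$ and $(m,1)$. A team has the following variables.

- For each group $i$, there are vectors $a_i\in\mathbb R\times\mathbb R^{2r}$ and $b_i\in\mathbb R^{2r}$. The $2r$ coordinates are indexed by the labels of the group.
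- There is one vector $B\in\mathbb R^{\mathcal I}$. Here $\mathcal I$ is the family of sets $S$ of the team's labels that contain at most one label per group and have $|S|\ge r^2/5$.

The squared norm of a team's variables is $r^{-2}\sum_i(\|a_i\|^2+\|b_i\|^2)+\|B\|^2$. The space $H$ is the product of the $G$ team spaces, with the averaged norm.

For a vector $v$, write $\tilde v_j=\operatorname{sign}(v_j)(|v_j|-\iota)_+$. We fix $\iota>0$ so small that $\|v-\tilde v\|\le1/(8\lambda r^2)$ on both $\mathbb R^{2r}$ and $\mathbb R^{\mathcal I}$.

**Reading the marks.** Consider one group, and write $a=(a_0,\zeta)$. For each label $e$, define $\ell_e$ and $v_e$ by
$$\ell_e(a)=a_0+\delta\zeta_e=\langle v_e,a\rangle .$$
Let $\operatorname{av}$ denote the average over the $2r$ labels. Put $\bar\ell=\operatorname{av}\ell_e$, $\bar v=\operatorname{av}v_e$ and $\mu=\delta^2/(16r)$. Let $\nu(a)$ be the unique number for which $p_e=(\ell_e-\nu)_+/\mu$ satisfies $\operatorname{av}p_e^4=1$. Define
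$$Q_e(a)=\chi_+(\nu)\,p_e^2/\sqrt{2r}.$$

**Lemma D.4.**

*(a) $\nu$ is $(1,r^{5/4})$-regular and $Q$ is $(\lambda,\lambda^2)$-regular.*

*(b) $\|Q\|=\chi_+(\nu)$, and this equals $1$ when $\bar\ell\ge3$.*

*(c) For a set $E$ of labels, let $V_E=\operatorname{span}\{v_e:e\in E\}$. Then $Q$ is $V_E$-flat, and $Q_e=0$ on $V_E$ for $e\notin E$.*

*Proof.* (a) By the implicit function theorem, $\nu$ is $C^3$. Differentiate along a unit-speed line, and put $g_e=(\ell_e'-\nu')/\mu$. We get $\operatorname{av}(p^3g)=0$, so $\nu'$ is a convex combination of the $\ell_e'$. Hence $|\nu'|\le\sqrt2$ and $|g_e|\le2\delta/\mu=32\lambda$. Differentiating again,
$$\frac{\nu''}\mu=\frac{3\operatorname{av}(p^2g^2)}{\operatorname{av}p^3}=O(\lambda^2)\,\frac{\operatorname{av}p^2}{\operatorname{av}p^3}.$$

We have $\operatorname{av}p^2\le1$. Since $p_e\le(2r)^{1/4}$, we also have $\operatorname{av}p^3\ge(2r)^{-1/4}$. As $\mu\lambda^2=r/16$, this gives $\nu''=O(r^{5/4})$.

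Next, $(p_e^2)'=2p_eg_e$, and almost everywhere $(p_e^2)''=2g_e^2\mathbf 1_{p_e>0}-2p_e\nu''/\mu$. The root mean squares of these over $e$ are $O(\lambda)$ and $O(\lambda^2)$, because $(\operatorname{av}p^2)^{3/2}\le\operatorname{av}p^3$. The product rule and $r\le\lambda$ finish (a).

(b) The norm identity is the definition of $\nu$. Also $\operatorname{av}p\le1$, so $\nu\ge\bar\ell-\mu$.

(c) Let $a\in V_E$. Then $\ell_e=a_0$ for $e\notin E$. Moreover $\sum_e\zeta_e=\delta a_0$, so $\bar\ell=a_0+8\mu a_0$.

Suppose $\nu(a)\ge1/2$. If $a_0\le1/4$, then $\nu-a_0\ge1/4\ge\mu$. If $a_0>1/4$, then $\nu-a_0\ge8\mu a_0-\mu\ge\mu$. In both cases $\ell_e\le\nu-\mu$ for $e\notin E$.

A perturbation orthogonal to $V_E$, of norm at most $\mu/2$, fixes $\ell_e$ for $e\in E$ and keeps the other $\ell_e$ below $\nu(a)$. It therefore changes neither $\nu$ nor $Q$. If instead $\nu(a)<1/2$, then $Q=0$ both before and after such a perturbation. ∎

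**Amplifying the marks.** In the team norm, one group's vector $b_i$ has weight only $1/r$. A tensor product makes every label readable at unit scale. For $S\in\mathcal I$, define
$$Z_S(b)=\prod_{e\in S}b_e\ \prod_{i=1}^{r^2}\big(1+\|\tilde b_i\|^2\big)^{-1/2},$$
where $b_e$ is the coordinate of $b=(b_i)_i$ with label $e$.

**Lemma D.5.**

*(a) $Z$ is $(r,r^2)$-regular in the team norm.*

*(b) If more than half of the groups have $\|b_i\|>2$, then $\|Z\|\ge1/2$.*

*(c) Let $\mathbb R^E$ be the subspace of vectors $b$ supported on $E$. Then $Z_S$ is $\mathbb R^E$-flat if $S\subseteq E$, and vanishes on $\mathbb R^E$ otherwise.*

*Proof.* Let $\hat b_i=(1,b_i)/\sqrt{1+\|b_i\|^2}$ and $X=\bigotimes_i\hat b_i$. The coordinates of $X$ are indexed by the sets with at most one label per group. The vector $Z$ is the restriction of $X$ to $\mathcal I$, multiplied by
$$\vartheta(b)=\exp\sum_i\big(g(b_i)-g(\tilde b_i)\big),\qquad g(v)=\tfrac12\log(1+\|v\|^2).$$

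(a) It suffices to prove $(1,1)$-regularity in the unweighted norm of $b$. The $i$-th summand in the exponent lies in $[0,r^{-2}]$. Its gradient is $\nabla g(b_i)-\nabla g(\tilde b_i)$, which has norm at most $r^{-2}$ and is $2$-Lipschitz. The summands depend on separate variables. So $1\le\vartheta\le3$, and $\vartheta$ is $(1,1)$-regular.

Along a line with velocity $(b_i')_i$ of norm one, we have $\hat b_i'\perp\hat b_i$, $\|\hat b_i'\|\le\|b_i'\|$ and $\|\hat b_i''\|=O(\|b_i'\|^2)$. The terms of $X'$ are mutually orthogonal, so $\|X'\|\le1$. In $X''$, the terms with one twice-differentiated factor have total norm $O(1)$. The terms in which a pair of factors is differentiated are orthogonal for distinct pairs, so their sum has norm at most $2$.

(b) The numbers $X_S^2$ form the law of a random set $S$. This set meets group $i$ with probability $\|b_i\|^2/(1+\|b_i\|^2)$. Thus $\mathbb E|S|\ge2r^2/5$. Since $|S|\le r^2$, we get $\|Z\|^2\ge\mathbb P(|S|\ge r^2/5)\ge1/4$.

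(c) If $S\subseteq E$, then $Z_S$ depends on the coordinates outside $E$ only through $\tilde b$. Otherwise it contains a factor that vanishes on $\mathbb R^E$. ∎

**Copying.** The next function pushes a vector away from zero, using only the coordinates indicated by another vector. Write $v_\pm=(\pm v)\vee0$ coordinatewise, and put
$$\Theta(v)=\sqrt{\lambda^{-2}+\|\tilde v_+\|^2}-\sqrt{\lambda^{-2}+\|\tilde v_-\|^2},\qquad\mathcal R(v,Y)=\Theta(v)+\Theta(v+Y/\lambda).$$

**Lemma D.6.** *Let $Y(a)$ be a $(\lambda,\lambda^2)$-regular map into $\mathbb R^{2r}$ or $\mathbb R^{\mathcal I}$.*

*(a) $\mathcal R(v,Y(a))$ is $(1,\lambda)$-regular in $(a,v)$.*

*(b) $\|\nabla_v\mathcal R\|\ge1/9$ whenever $\|Y\|\ge1/2$.*

*(c) Suppose that $Y_j$ is $V$-flat for $j\in I$ and vanishes on $V$ for $j\notin I$. Then $\mathcal R(v,Y(a))$ is $(V\times\mathbb R^I)$-flat.*

*Proof.* We have
$$\nabla\Theta(v)=\frac{\tilde v_+}{\sqrt{\lambda^{-2}+\|\tilde v_+\|^2}}+\frac{\tilde v_-}{\sqrt{\lambda^{-2}+\|\tilde v_-\|^2}}.$$
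So $\Theta$ is $(1,\lambda)$-regular. The same is true of $v+Y(a)/\lambda$, which gives (a).

For (b), one of $v$ and $v+Y/\lambda$ has norm at least $1/(4\lambda)$. After thresholding, its norm is at least $1/(8\lambda)$, so $\|\nabla\Theta\|^2\ge1/65$ there. Both gradients have nonnegative coordinates, so they cannot cancel.

For (c), near $V\times\mathbb R^I$ the coordinates outside $I$ of both arguments of $\Theta$ are smaller than $\iota$ in absolute value. Thresholding removes them. ∎

**The stage.** For each label $e$ of a team, define
$$\kappa_e(B)=\frac{\sum_{S\ni e}\tilde B_S^2}{1+\|\tilde B\|^2},\qquad\kappa(B)=\frac1{r^2}\sum_e\kappa_e(B)=\frac{\sum_S(|S|/r^2)\tilde B_S^2}{1+\|\tilde B\|^2}.$$
Both have the form $\sum_Sc_S\tilde B_S^2/(1+\|\tilde B\|^2)$ with $c_S\in[0,1]$. They therefore take values in $[0,1]$ and are $(1,1)$-regular.

For team $k$, let $\kappa^k$ be its value of $\kappa(B)$, and put
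$$\Psi^k=\frac{A_2}{r^2}\sum_i\mathcal R\big(b_i,Q(a_i)\big)+A_3\,\mathcal R\big(B,Z(b)\big).$$
With $y$ and $\rho_y$ from Lemma B.1, define
$$\begin{aligned}W_{m,x}={}&-\frac1G\sum_{k}\Big[\Psi^k+A_4\big(u-\beta_\delta(u)\big)\kappa^k\Big]\\&-\frac M{Gr^3}\Big[A_1\,\ell_{(m,y(x))}+A_4\,r\,\beta_\delta(u)\sum_{y\in\{0,1\}}\rho_y(x)\,\kappa_{(m,y)}\Big].\end{aligned}\tag{5}$$
The second line uses the variables of the group and team of client $m$. It is omitted for clients in no team. Note that $M/(Gr^3)\le2$.

**Lemma D.7.** *For suitable constants $A_1,\dots,A_4$, (5) is a stage with parameters $(\lambda,r)$. The pairs observed by all clients during any $h$ consecutive time steps form a blocking set.*

*Proof.* Averaging over clients and states gives
$$W=\frac1G\sum_kW^k,\qquad W^k=-\frac{A_1}{r^2}\sum_i\bar\ell(a_i)-\Psi^k-A_4u\,\kappa^k .$$

*Condition (S1).* By Lemmas D.4–D.6, both $W$ and the first line of (5) are $(1,\lambda)$-regular on the strip.

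For a single group, $\|a_i\|\le\lambda\|\xi\|$. Thus $\ell_e$ is linear with gradient $O(\lambda)$, while $\ell_{(m,0)}-\ell_{(m,1)}$ has gradient $O(\delta\lambda)=O(r)$.

For a single team, $\|B\|\le\|\xi\|/\delta$, so $\kappa_e$ is $(\delta^{-1},\delta^{-2})$-regular on $H$. The function $\beta_\delta$ is $O(\delta)$ and $(1,\delta^{-1})$-regular. Hence $r\beta_\delta\kappa_e$ is $(r,\lambda)$-regular. This proves (S1).

*Condition (S2).* It suffices to choose $\xi'$ separately in each team and verify the three inequalities for $W^k$. We always have $\partial_uW^k\le0$. Use the first of the following cases that applies, and set all unspecified components of $\xi'$ to zero.

1. *At least a quarter of the groups have $\bar\ell(a_i)<3$.* Set $a_i'=\bar v$ in those groups. Since $1\le\|\bar v\|^2\le2$, the derivative is at most $-A_1/4+O(A_2)$.
2. *At least half of the groups have $\|b_i\|\le2$.* Then at least a quarter have both $\|b_i\|\le2$ and $\|Q(a_i)\|=1$. In those groups, let $b_i'$ be the unit vector along $\nabla_{b_i}\mathcal R(b_i,Q(a_i))$. The derivative is at most $-A_2/36+O(A_3)$.
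3. *$\|B\|\le2$.* Now $\|Z\|\ge1/2$ by Lemma D.5. Let $B'$ be the unit vector along $\nabla_B\mathcal R(B,Z)$. The derivative is at most $-A_3/9+O(A_4)$.
4. *$\|B\|>2$.* Then $\|\tilde B\|\ge1$ and $\kappa^k\ge1/10$. With $\xi'=0$, the derivative is at most $-A_4/10$.

In every case $\|\xi'\|\le2$ and $\langle\xi',\xi\rangle\le3$. Take $A_4=70$, and then choose $A_3,A_2,A_1$ large enough, in this order.

*Blocking.* Let $E$ be the set of labels $(m,y(x))$ that occur during the $h$ steps. Let $V$ be the subspace on which:

- $u=0$;
- each $a_i$ lies in the span of the vectors $v_e$ of its group with $e\in E$;
- each $b_i$ is supported on $E$;
- each $B$ is supported on the sets $S\subseteq E$.

By part (c) of Lemmas D.4–D.6, every $\Psi^k$ is $V$-flat. The factor $u-\beta_\delta(u)$ vanishes near $V$. For an observed pair $(m,x)$, the linear function $\ell_{(m,y(x))}$ is $V$-flat because its label is in $E$.

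Finally, if $\rho_y(x)>0$ for an observed pair, then $(m,y)\notin E$ by Lemma B.1(a). Near $V$, every $S$ containing $(m,y)$ then has $\tilde B_S=0$. So the last term of (5) vanishes near $V$. ∎

When the sample losses need not be $L$-smooth, the marks can be read without amplification.

**Lemma D.8.** *There is a mild stage with parameters $(M,1)$ for which any $h$ consecutive time steps give a blocking set.*

*Proof.* Take $r=1$, and keep only the variables $a_1,\dots,a_M$, with the averaged norm. Put $\eta=1/M$ and
$$W_{m,x}=-A_1\ell_{(m,y(x))}-7\beta_\eta(u)\sum_y\rho_y(x)\,Q_{(m,y)}(a_m)^2-7\big(u-\beta_\eta(u)\big)\frac1M\sum_i\|Q(a_i)\|^2 .$$
The mean is
$$W=-\frac1M\sum_i\big[A_1\bar\ell(a_i)+7u\,\chi_+(\nu(a_i))^2\big],$$
which is $(1,1)$-regular by Lemma D.4(a). On $H$, the map $Q(a_m)$ is $(M,M^2)$-regular, so the middle term is $(1,M)$-regular. The linear term is handled as in Lemma D.7, and the last term is $(1,M)$-regular. This gives (S1).

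For (S2), set $a_i'=\bar v$ if $\bar\ell(a_i)<3$, and $a_i'=0$ otherwise. The $i$-th term of $W$ then has derivative at most $-A_1+O(1)$ in the first case, and $-7$ in the second.

Blocking follows as in Lemma D.7, since $Q_e$ vanishes near $V$ for $e\notin E$. ∎

### D.5 Proof of Theorem 4.5

*Rounds.* Use the counting stage with $n=2$. The first $\lceil M/2\rceil$ clients carry coordinate $1$ and the others carry coordinate $2$, with constant weights normalized to mean one. The calls of each half in one round form a blocking phase, so $P=2T$. By Proposition D.2, every algorithm fails if $T\le c_1J$, for a universal $c_1>0$.

From now on, assume $T>c_1J$.

*A common step.* Take a stage with parameters $(\lambda,\varsigma)$, where $\varsigma\le c_0s$ and $\lambda=O(s\vee q^*)$. Suppose that any $h'$ consecutive time steps give a blocking set. We claim that every algorithm fails when
$$KT\le c_2h'J/\lambda,\qquad c_2=c_1\wedge(c_0/4).\tag{6}$$
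Indeed, (6) and $T>c_1J$ give $K\le h'$. Use phases of $\lfloor h'/K\rfloor$ rounds. Then
$$P\le1+2KT/h'\le c_0J/\lambda,$$
by the standing assumption $J\ge C(s\vee q^*)$. Proposition D.2(a) applies.

*The term $\tau J/q^*$.* Use Lemma D.7 with $r=\lfloor c_0s\wedge M^{1/3}\rfloor\ge1$ and $h'=h$. Here $\lambda\le\sqrt{M/r}=O(q^*)$. By (6), every algorithm fails if $KT\le c\tau J/q^*$.

*The term $\tau Js/M$.* Let $n=\lfloor c_0s\rfloor^2$. If $n<2M$, then $s/M=O(M^{-1/2})=O(1/q^*)$, and there is nothing more to prove.

Otherwise, use the counting stage with the weights $\psi_i(x)$ of Lemma B.1. In $h'=h\lfloor n/(2M)\rfloor$ time steps, all clients together carry at most $n/2$ coordinates. With $\lambda=\sqrt n$, (6) shows that every algorithm fails if $KT\le c\tau Js/M$.

In this last problem all $F_m$ coincide. In the other two, $\lambda=O(q^*)$. This gives the stated bound on heterogeneity. ∎

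### D.6 Proof of the Lower Bound in Theorem 4.7

The round bound carries over, because $\mathcal F_2\subset\mathcal F_1$. For a mild stage, Proposition D.2(b) gives the common step (6) on $\mathcal F_1$ with $\lambda$ replaced by $1$.

Lemma D.8, with $h'=h$, then gives failure for $KT\le c\tau J$. If $n=\lfloor c_0s\rfloor^2<2M$, this proves the theorem. Otherwise the counting stage, with $h'=h\lfloor n/(2M)\rfloor$, also gives failure for $KT\le c\tau Js^2/M$. ∎

## E Limitations

**Memory Model:** The lower bounds use the cache model of [1]. Past gradients may be stored without limit, but a sample cannot be evaluated at new points after it leaves the cache. Clients that retain raw samples for replay are not covered.

**Dimension:** The results concern dimension-free guarantees. The tracing stage has up to $(2r+1)^{r^2}$ coordinates in $B$ for each team, so the sharp bound uses a dimension exponential in a power of $r$. For $r=1$, the dimension is polynomial in $M$, $J$ and the number of calls. That case already gives $KT=\Omega(\tau J/\sqrt M)$ when $J\ge C\sqrt M$.

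**Statistical Assumptions:** Algorithm 1 needs a common bound $\tau$ on the mixing times, and the hard chains are in general not reversible. We do not determine the complexity for reversible chains, or under a heterogeneity bound $\theta\ll\epsilon q^*$.
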